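# How far can rough landscapes be ironed out? The cost of averaging over independent replicas in tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over independent copies of a system, called replicas, reduces the noise of a rough landscape. For order-$k$ tensor PCA, Biroli, Cammarota and Ricci-Tersenghi argued that averaging the gradient or the Hessian works down to a signal to noise ratio $\lambda\sim N^{(k-2)/4}$, where adding replicas stops helping. We study what more replicas achieve when the averaged quantity is any function of the position and of the derivatives of the energy up to order $d\le2$. For $1\ll\lambda\ll N^{(k-2)/4}$, we prove that the signal in an average over $R$ independent replicas is negligible against its standard deviation unless $\ln R\ge(1-o(1))\frac{k-d}{2}\Lambda$, with an explicit $\Lambda\asymp N\lambda^{-4/(k-2)}\ln\lambda$. If moreover $\lambda\gg N^{(k-2)/(2k+4)}$, we construct averages that detect the signal at this exponent, constant included, and for $d=2$ recover it. For $\lambda\asymp N^{(k-2)/4}$ and polynomial $R$, we also compute the limiting error of the best test that sees only the energies of the replicas. Away from its jump points, it is given by an infinite staircase whose steps count connected Feynman diagrams.

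## 1 Introduction

In many inference problems a weak signal is hidden in a random, non-convex energy landscape. The noise at two distant points is nearly uncorrelated, so it can be reduced by sampling many points and averaging. Averaged Gradient Descent (AGD), proposed by Biroli, Cammarota and Ricci-Tersenghi [1], is built on this observation. Here we ask how far the observation can be pushed.

As in [1], the test case is tensor PCA [2]. For fixed $k\ge3$ one observes
$$
T=W+\sqrt S\,v^{\otimes k},\qquad S=N\lambda^2 .
$$
The signal $v$ is uniform on the unit sphere of $\mathbb R^N$. The noise $W$ is the symmetrization of a tensor with independent standard Gaussian entries, as in SM6 of [1]. Up to sign and scale, the energy of a unit vector $x$ is
$$
h(x)=\langle T,x^{\otimes k}\rangle .
$$
We write $\mathbb E_\lambda$ for this model, and $\mathbb E_0$ when $T=W$ is independent of $v$.

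According to [1], the threshold of AGD decreases with the number $R$ of replicas until $R$ reaches $R_{\rm opt}\sim N^{(k-1)/2}$. It then stays at $\lambda\sim N^{(k-2)/4}$, because part of the noise survives the average over the whole sphere.

We show that this saturation comes from averaging a *linear* function of the landscape. Nonlinear averages keep improving far into the hard phase, and we determine their cost. Set
$$
y=(k\lambda^2)^{-\frac2{k-2}},\qquad n_*=\frac{eNy}{k},\qquad \Lambda=n_*\ln\frac1y. \tag{1}
$$
For $N^{(k-2)/(2k+4)}\ll\lambda\ll N^{(k-2)/4}$, the number of independent replicas at which the signal in an average can first exceed its standard deviation satisfies
$$
\ln R\sim\frac k2\Lambda\ \text{ (energies)},\qquad \frac{k-1}2\Lambda\ \text{ (gradients)},\qquad \frac{k-2}2\Lambda\ \text{ (Hessians)}.
$$
The lower bounds hold for all $1\ll\lambda\ll N^{(k-2)/4}$. A similar bound holds when each replica first runs a short, arbitrary gradient-based dynamics. For polynomially many replicas that report only their energies, we obtain an exact answer valid for all tests.

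## 2 Related Works

Several averaging methods are known to reach the scale $N^{(k-2)/4}$. They include homotopy [3], landscape smoothing [4], and the time-averaged Markov chains recently analyzed by Das and Schramm [5]. For $k=3$, the number of adaptive tensor contractions needed above this scale is studied in [6]. None of these results reaches $\lambda\ll N^{(k-2)/4}$.

In that regime, sum-of-squares [7] and the Kikuchi hierarchy [8] succeed in time $\exp\tilde O(N\lambda^{-4/(k-2)})$. Kothari and Xu [9] and Li [10] showed that any constant prefactor of $N^{(k-2)/4}$ can be reached in polynomial time. Low-degree lower bounds [11, 12] and upper bounds [13] exhibit the same trade-off. We do not claim a faster algorithm.

The resource we count is the number of replicas, and our observables have no degree restriction. The low-degree computation of [11] controls their low-degree part. The new points are the cost of the remaining part and the constructions that match this cost. Other routes from low-degree bounds to statistical indistinguishability are studied in [14].

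We borrow three further ideas. Gaussian fluctuations of high-temperature free energies go back to [15, 16]. Truncated likelihood ratios for adaptive queries are used in [17]. The argument of Lemma 2 is due to Zhu, Chen and Hayashi [18].

## 3 Averages over independent replicas

Let $x_1,\dots,x_R$ be independent and uniform on the sphere. An *average of order* $d\in\{0,1,2\}$ is
$$
F=\frac1R\sum_{\alpha=1}^R\phi\big(x_\alpha,\nabla^dh(x_\alpha)\big).
$$
Derivatives are Euclidean, so by homogeneity $\nabla^dh(x)$ determines those of lower order. The observable $\phi$ is any measurable function with finite second moments, and it may depend on $N$ and $\lambda$. Its values lie in $(\mathbb R^N)^{\otimes s}$ with $s\in\{0,1,2\}$, so they are numbers, vectors or matrices. The first step of AGD has $d=s=1$ for odd $k$ and $d=s=2$ for even $k$.

We also consider *mobile replicas with budget $M$*. Each has its own independent random seed and evaluates $\nabla h$ at $M$ points. Each point is an arbitrary function of the seed and of that replica's previous answers. The replica reports any function $\phi$ of what it has seen, and $F$ is the average of $R$ such reports. A replica may thus run gradient descent, discretized Langevin dynamics, message passing or AGD itself, within its budget.

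The *signal component* of an average is
$$
\Delta(F)=\mathbb E_\lambda\langle F,v^{\otimes s}\rangle-\mathbb E_0\langle F,v^{\otimes s}\rangle .
$$

The following heuristic explains (1). Let $H_j$ be the monic Hermite polynomial of degree $j$, and let $q$ be the overlap of two replicas. The noise in $H_j(h(x))$ has correlation $q^{kj}$. For even $kj$, averaging therefore helps until $R\approx1/\mathbb Eq^{kj}$, so each degree has its own $R_{\rm opt}$. At saturation the squared signal to noise ratio is
$$
S^j\,\mathbb Eq^{kj}/j!\approx(j/n_*)^{j(k-2)/2}.
$$
This becomes large once $j>n_*$, which requires $\ln R\approx\frac k2\Lambda$.

Derivatives let a replica do part of the averaging locally. For a unit vector $z\perp x$, define the unit tensor
$$
U=\tbinom kd^{1/2}\,{\rm Sym}\big(x^{\otimes(k-d)}\otimes z^{\otimes d}\big).
$$
The number $\langle T,U\rangle$ is a multiple of the $d$-th derivative of $h$ at $x$ in the direction $z$. Averaging over uniform $z\perp x$ gives an observable of order $d$,
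$$
f(x)=\mathbb E_zH_n(\langle T,U\rangle). \tag{2}
$$
We use it for detection. For recovery we use the following procedure, where $T[B]$ is the matrix obtained by contracting $T$ with a tensor $B$ of order $k-2$.

> **Algorithm 1: Weighted Averaged Hessian**
>
> **Input:** the landscape, a number of replicas $R$, an odd degree $n$.
>
> 1. Draw $x_1,\dots,x_R$ independently and uniformly.
> 2. At each $x=x_\alpha$, with $d=2$, compute
> $$\mathbb E_z\Big[H_n(\langle T,U\rangle)\,T[x^{\otimes(k-2)}]-nH_{n-1}(\langle T,U\rangle)\,U[x^{\otimes(k-2)}]\Big].$$
> 3. Average these matrices and return the leading eigenvector.

Setting $n=0$ in step 2 would give the averaged Hessian of [1].

## 4 Theoretical analysis: From the first plateau to the hard phase

We state the results here and prove them in the Supplementary Material (SM).

### 4.1 Case I: polynomially many replicas

For a standard Gaussian $G$, define the formal power series
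$$
\psi(u)=\sum_{j\ge1}\psi_ju^j=\ln\sum_{j\ge0}\mathbb E[G^{kj}]\frac{u^j}{j!}.
$$
By Wick's theorem, $j!\,\psi_j$ counts the connected pairings of $j$ vertices with $k$ legs each. It is positive when $kj$ is even and zero otherwise.

**Theorem 1.** *Let $\lambda^2/N^{(k-2)/2}\to\sigma\in[0,\infty)$ and $R=\lceil N^c\rceil$, where $kn/2<c<k(n+1)/2$ for an integer $n\ge0$. The total variation distance between the laws of $(h(x_1),\dots,h(x_R))$ with and without signal converges to*
$$
2\Phi(D_n/2)-1,\qquad D_n^2=\sum_{j=1}^n\psi_j\sigma^j,
$$
*where $\Phi$ is the standard normal distribution function.*

Taking $\sigma=0$, no test based on polynomially many energies beats a coin toss when $\lambda\ll N^{(k-2)/4}$. This needs no computational assumption.

For every $\sigma>0$, on the other hand, $D_n\to\infty$ as $n\to\infty$. Indeed $\psi$ has non-negative coefficients and, like $e^\psi$, zero radius of convergence. So each plateau is followed by a higher one, and a large enough power of $N$ gives any desired accuracy.

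It matters that the test does not see the positions. With them, $N^k$ energies would determine $T$.

### 4.2 Case II: the hard phase

In this subsection we assume
$$
\lambda\to\infty,\qquad\lambda/N^{(k-2)/4}\to0, \tag{3}
$$
and fix $\epsilon\in(0,1)$. The norm $\|\cdot\|$ is Euclidean (Frobenius).

**Theorem 2 (lower bound).** *Assume (3), and let $F$ be one of the following:*

* *(i) an average of order $d\in\{0,1,2\}$, in which case set $\gamma=\frac{k-d}2$;*
* *(ii) an average over mobile replicas with budget $M\le Ny^\theta\ln(1/y)$, for a fixed $\theta\in(\frac k{2k-2},1]$, in which case set $\gamma=\theta(k-1)-\frac k2$.*

*If $\ln R\le(1-\epsilon)\gamma\Lambda$ then, for large $N$ and uniformly in $F$,*
$$
\Delta(F)^2\le o(N^{-s/2})\,\mathbb E_0\|F\|^2+e^{-\Lambda}\,\mathbb E_\lambda\|F\|^2. \tag{4}
$$

The three values of $s$ give three consequences.

* **Numbers.** Applying (4) to $F-\mathbb E_0F$ gives $\Delta(F)^2=o({\rm Var}_0F+{\rm Var}_\lambda F)$.
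* **Vectors.** The overlap $\Delta(F)/(\mathbb E_0\|F\|^2+\mathbb E_\lambda\|F\|^2)^{1/2}$ is $o(N^{-1/4})$. The criterion of [1] for starting gradient descent asks for an overlap of order $\lambda^{-1/(k-2)}\gg N^{-1/4}$.
* **Matrices.** One cannot have both
$$
\mathbb E_\lambda\|F-vv^{\sf T}\|_{\rm op}^2\to0\quad\text{and}\quad\mathbb E_0\|F\|_{\rm op}^2\to0. \tag{5}
$$
These would give $\Delta(F)\to1$ and $\mathbb E\|F\|^2=o(N)$ under both laws, contradicting (4) because $\Lambda\gg\ln N$.

For $\theta=1$, the bound for mobile replicas equals the bound for Hessians. A dynamics of that length therefore cannot lower the exponent below the Hessian value.

**Theorem 3 (matching construction).** *Assume (3), let $d\in\{0,1,2\}$ and $\ln R\ge(1+\epsilon)\frac{k-d}2\Lambda$. Put $\xi=n_*^2/S$.*

*(a) Take $n$ even with $n=(1+\epsilon/2)n_*+O(1)$. A multiple $F$ of the average of (2) satisfies*
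$$
\mathbb E_0F=0,\qquad\mathbb E_\lambda F=1,\qquad{\rm Var}_0F\to0,\qquad{\rm Var}_\lambda F\le e^{C\xi}-1+o(1),
$$
*where $C=C(k,\epsilon)$.*

*(b) Let $d=2$ and $\lambda\gg N^{(k-2)/(2k+4)}$. Take $n$ odd with $n=(1+\epsilon/2)n_*+O(1)$. A positive multiple of the matrix of Algorithm 1 satisfies (5). In particular, the output $\hat v$ has $|\langle\hat v,v\rangle|\to1$ in probability.*

Since $\xi=o(n_*)$, the average in (a) violates (4). Hence the constant $\frac{k-d}2$ in Theorem 2 cannot be increased anywhere in the range (3).

The condition $\lambda\gg N^{(k-2)/(2k+4)}$ is equivalent to $\xi\to0$. Under it both variances in (a) vanish, and comparing $F$ with $1/2$ detects the signal with vanishing error.

## 5 Explicit results for $k=3$

For $\lambda=aN^{1/4}$ and $R=N^c$, the staircase of Theorem 1 begins as follows.

| Range of $c$ | $D_n^2$ |
|---|---|
| $0<c<3$ | $0$ |
| $3<c<6$ | $\frac{15}2a^4$ |
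| $6<c<9$ | $\frac{15}2a^4+405a^8$ |
| $9<c<12$ | $\frac{15}2a^4+405a^8+\frac{89505}2a^{12}$ |

The midpoints of these intervals are covered by monotonicity in $R$.

For $N^{1/10}\ll\lambda\ll N^{1/4}$, the critical number of replicas for averages of order $d$ satisfies
$$
\ln R\sim(3-d)\,\frac{e\,N}{54\,\lambda^4}\,\ln(9\lambda^4).
$$

Theorem 3 holds along every sequence in this range, so a diagonal argument extends it to small fixed $a$. For any prescribed accuracy and all small enough $a$, Algorithm 1 recovers the signal to that accuracy, for large $N$, with $N^{(1+\epsilon)e/(54a^4)}$ replicas. The prefactor $0.37$ measured for AGD in [1] can thus be lowered at will with polynomially many replicas.

## 6 Conclusions and discussion

Independent replicas remain useful far beyond $R_{\rm opt}$. In the range where our bounds match, each of the first two derivatives lowers $\ln R$ by exactly $\Lambda/2$.

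Diagrams suggest why derivatives come with no loss of signal. The sphere average of $H_n(h)$ is a sum over $k$-regular graphs. A gradient sums locally over a perfect matching of such a graph, and a Hessian over a spanning family of cycles. Typical regular graphs contain many of both [19]. In our proof, Lemma 2 plays the role of this fact.

The results have three limits.

* Theorem 2 concerns the first two moments of an average. The bound for all tests is proved only for energies and polynomial $R$.
* The replicas do not communicate. A run of AGD with a moving centre of mass is covered only if it fits within the budget of one mobile replica.
* For $\lambda\lesssim N^{(k-2)/(2k+4)}$, we do not prove that our averages concentrate in the presence of the signal.

# Supplementary Material

## SM1: Preliminaries

Constants $C$ may change from line to line and depend only on the fixed parameters. The tensor $W$ is a standard Gaussian vector in the Euclidean space of symmetric tensors.

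For standard Gaussians $G,G'$ with correlation $\rho$,
$$
H_n(G+\tau)=\sum_i\tbinom ni\tau^{n-i}H_i(G),\qquad\mathbb EH_i(G)H_j(G')=\delta_{ij}\,i!\,\rho^i. \tag{6}
$$
The overlap $q$ of two independent uniform points satisfies
$$
\mathbb E|q|^p\le N^{-p/2}\,\mathbb E|G|^p\le C\Big(\frac p{eN}\Big)^{p/2}\qquad(p\ge2). \tag{7}
$$
From (1),
$$
eSy^{k/2}=n_*. \tag{8}
$$
Under (3) we have $y\to0$ and $n_*\to\infty$. Hence $n_*=o(\Lambda)$ and $\ln N=\ln(Ny)+\ln(1/y)=o(\Lambda)$.

We use two published results.

**Fact A [20].** Let $L^{(N)}$ be random vectors of fixed dimension whose components are polynomials of bounded degree in independent standard Gaussians. Suppose that they converge in law and that $\liminf_N\mathbb E\det\big(\langle\nabla L_i^{(N)},\nabla L_j^{(N)}\rangle\big)_{ij}>0$. Then they converge in total variation.

**Fact B [21].** For a symmetric tensor $U$ and unit vectors $w_1,\dots,w_k$,
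$$
|\langle U,w_1\otimes\dots\otimes w_k\rangle|\le\max_{\|w\|=1}|\langle U,w^{\otimes k}\rangle|.
$$

## SM2: Fluctuations of the density of states

In SM2 and SM3 we work under the hypotheses of Theorem 1. By rotation invariance we fix $v$. The model without signal is the special case $\lambda=0$.

Let $dx$ be the uniform probability measure on the sphere and $a_j=\int H_j(h(x))\,dx$. Define the formal series
$$
Z(u)=\sum_{j\ge0}N^{kj/4}a_j\frac{u^j}{j!}=\int e_x(u)\,dx,\qquad e_x(u)=\exp\Big(uN^{k/4}h(x)-\tfrac12u^2N^{k/2}\Big),
$$
and write $\ln Z(u)=\sum_{j\ge1}L_ju^j$. Identities and limits of series are meant coefficient by coefficient.

If $kj$ is odd, the symmetry $x\mapsto-x$ gives $a_j=L_j=0$. Let $L$ be the vector of the $L_j$ with $j\le n$ and $kj$ even. It determines $a_1,\dots,a_n$.

**Lemma 1.** *The vector $L$ converges in total variation to a vector of independent Gaussians $L_j^\infty$, with ${\rm Var}\,L_j^\infty=\psi_j$ and means given by*
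$$
\sum_j\mathbb E[L_j^\infty]\,u^j=\psi(\sqrt\sigma\,u)-\tfrac12\psi(u^2).
$$

*Proof.* Take independent uniform points $x_1,\dots,x_p$. Put $G_{ab}=\sqrt N\langle x_a,x_b\rangle$, $G_a=\sqrt N\langle x_a,v\rangle$ and $\sigma_N=S/N^{k/2}$. Integrating over $W$,
$$
\mathbb E_W\prod_ae_{x_a}(u_a)=\exp\Big(\sum_{a<b}u_au_bG_{ab}^k+\sqrt{\sigma_N}\sum_au_aG_a^k\Big). \tag{9}
$$
The variables $G_{ab}$ and $G_a$ converge, with all joint moments, to independent standard Gaussians. Therefore
$$
\mathbb E\prod_aZ(u_a)\to\exp\Big(\sum_{a<b}\psi(u_au_b)+\sum_a\psi(\sqrt\sigma u_a)\Big)=\mathbb E\prod_a\exp\Big(\sum_jL_j^\infty u_a^j\Big).
$$
So all joint moments of the coefficients of $Z$ converge to those of $\exp\sum_jL^\infty_ju^j$. Each $L_j$ is a fixed polynomial in these coefficients. Hence the moments of $L$ converge to Gaussian moments, and $L$ converges in law.

Now let $\nabla$ be the gradient in $W$, and set
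$$
\begin{aligned}
\Xi(u,w)&=\langle\nabla Z(u),\nabla Z(w)\rangle-uw\,\psi'(uw)Z(u)Z(w)\\
&=\iint uw\,\big[G_{12}^k-\psi'(uw)\big]\,e_{x_1}(u)e_{x_2}(w)\,dx_1dx_2 .
\end{aligned}
$$
By (9) with $p=4$, the series $\mathbb E\,\Xi(u,w)\Xi(u',w')$ converges to a product containing the factor
$$
\mathbb E\big[(G^k-\psi'(uw))\,e^{uwG^k}\big]=0 .
$$
Thus every coefficient of $\Xi$ tends to zero in $L^2$.

Divide by $Z(u)Z(w)$, whose inverse has tight coefficients. This gives $\langle\nabla L_i,\nabla L_j\rangle\to j\psi_j\delta_{ij}$ in probability. The determinant of this Gram matrix is non-negative and has a positive limit. Fatou's lemma and Fact A finish the proof. ∎

The limits with and without signal have the same covariance. Their means differ by $\psi_j\sigma^{j/2}$ in coordinate $j$. Their total variation distance is therefore $2\Phi(D_n/2)-1$.

## SM3: What the energies reveal (proof of Theorem 1)

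**The energies determine $L$ approximately.** For $j\le n$, the empirical mean of $H_j(h(x_\alpha))$ estimates $a_j$ with mean square error $O(1/R)=o(N^{-kj/2})$. So $L$ can be estimated with an error that vanishes in probability. Applying the optimal half-space test for the two Gaussian limits shows that the lower limit of the distance is at least $2\Phi(D_n/2)-1$.

**The energies reveal nothing else.** Given $T$, the energies are independent with common law $\nu_T$, the density of states. We construct a law $\tilde\nu_L$, depending only on $L$ and $N$, such that with and without signal
$$
\mathbb E\,d_{TV}\big(\nu_T^{\otimes R},\tilde\nu_L^{\otimes R}\big)\to0. \tag{10}
$$
The matching upper bound then follows from Lemma 1 and the data processing inequality.

Let $\mathcal N$ be the standard Gaussian measure, $I=[-\ln N,\ln N]$, $\delta_N=N^{-k/2}$ and
$$
\rho_n=\sum_{j\le n}a_jH_j/j!.
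$$
The symbol $\tilde O$ hides powers of $\ln N$.

Fix a latitude $\langle x,v\rangle=m$ with $|m|\le N^{-1/2}\ln N$. Let $a_i^m$ be the average of $H_i(\langle W,x^{\otimes k}\rangle)$ over it. Two independent points of this latitude have overlap $q_m=m^2+(1-m^2)q'$, where $q'$ is an overlap in dimension $N-1$. By (6), $\mathbb E(a_i^m)^2=i!\,\mathbb Eq_m^{ki}$. This is $\tilde O(\delta_N^i)$ for $i\le n$. Moreover
$$
\sum_{i>n}\frac{\mathbb E(a_i^m)^2}{i!}\le\mathbb E\frac{|q_m|^{k(n+1)}}{1-|q_m|}=\tilde O(\delta_N^{n+1}), \tag{11}
$$
by Cauchy–Schwarz and $\mathbb E(1-|q_m|)^{-2}=O(1)$.

Hence $\sum_ia_i^mH_i/i!$ lies in $L^2(\mathcal N)$ almost surely. It is the density of the noise energy on this latitude, because the two measures have equal moments and finite exponential moments.

The signal translates this law by $\tau=\sqrt S\,m^k=\tilde O(\delta_N^{1/2})$. On densities with respect to $\mathcal N$, translation acts as
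$$
\rho(t)\mapsto\rho(t-\tau)\,e^{\tau t-\tau^2/2}.
$$
This map has norm at most $2$ from $L^2(\mathcal N)$ to $L^2(I,\mathcal N)$. It sends $H_i$ to $\sum_r\tau^rH_{i+r}/r!$. The translated density thus has three parts.

* By (6), the terms with $i+r\le n$ are exactly the contribution of this latitude to $\rho_n$.
* The terms with $i\le n<i+r$ have mean square norm $\sum_{i\le n}\tilde O(\delta_N^i\tau^{2(n+1-i)})=\tilde O(\delta_N^{n+1})$.
* By (11), the image of the terms with $i>n$ obeys the same bound in $L^2(I,\mathcal N)$.

Now integrate over $m$. The events $|m|>N^{-1/2}\ln N$ and $h(x)\notin I$ have superpolynomially small probability. The contribution of the first event to $\rho_n$ is also superpolynomially small in mean square. We obtain
$$
\nu_T=(\rho_n+\rho')\,1_I\,\mathcal N+\nu',
$$
where both terms are non-negative measures and
$$
\mathbb E\|\rho'\|^2_{L^2(I,\mathcal N)}+\mathbb E\,\nu'(\mathbb R)=\tilde O(\delta_N^{n+1})=o(1/R).
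$$

Let $\tilde\nu_L$ be the normalization of $\max(\rho_n,\frac12)1_I\,\mathcal N$. Since $N^{kj/4}a_j$ is tight, $\rho_n\ge\frac12$ on $I$ with probability tending to one. On this event, the Hellinger distance $d_H$ (the $L^2$ distance between square roots of densities) satisfies
$$
d_H(\nu_T,\rho_n1_I\mathcal N)\le\sqrt2\,\|\rho'\|_{L^2(I,\mathcal N)}+\nu'(\mathbb R)^{1/2}.
$$
Normalizing the second measure at most doubles this distance. So $\sqrt R\,d_H(\nu_T,\tilde\nu_L)\to0$ in probability. This quantity bounds the total variation distance between the $R$-fold products, which proves (10). ∎

## SM4: The lower bound (proof of Theorem 2)

Write the report of a replica as $\phi(\omega,T)$, where $\omega$ is its position or seed, and let $\bar\phi=\mathbb E_\omega\phi$. Under either law,
$$
\mathbb E\|F\|^2=(1-\tfrac1R)\,\mathbb E\|\bar\phi\|^2+\tfrac1R\,\mathbb E\|\phi\|^2 .
$$
Together with Jensen's inequality this gives
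$$
\mathbb E\|\bar\phi\|^2\le\mathbb E\|F\|^2,\qquad\mathbb E\|\phi\|^2\le R\,\mathbb E\|F\|^2. \tag{12}
$$

Consider the entire function
$$
g(t)=\mathbb E_0\Big[\langle\phi,v^{\otimes s}\rangle\,e^{t\langle W,v^{\otimes k}\rangle-t^2/2}\Big]=\sum_jg_jt^j .
$$
Then $\Delta(F)=g(\sqrt S)-g(0)$. Put $n=\lfloor(1-\epsilon/4)n_*\rfloor$. The terms with $j\le n$ will be dominated by the disorder, and the others by the sampling error.

**Step 1: low degrees.** We have $j!\,g_j=\mathbb E_0[\langle\bar\phi,v^{\otimes s}\rangle H_j(\langle W,v^{\otimes k}\rangle)]$. Average over $v$ first, then apply Cauchy–Schwarz and (6). Using (7), (8) and $j!\ge(j/e)^j$,
$$
\Big|\sum_{j=1}^ng_jS^{j/2}\Big|^2\le\mathbb E_0\|\bar\phi\|^2\sum_{j=1}^n\frac{S^j}{j!}\mathbb E|q|^{kj+s}\le\frac{C\,\mathbb E_0\|F\|^2}{N^{s/2}}\sum_{j=1}^nj\Big(\frac j{n_*}\Big)^{\frac{(k-2)j}2}.
$$
Each term of the last sum tends to zero and is at most $j(1-\epsilon/4)^{j/2}$. So the sum tends to zero.

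**Step 2: what one replica sees.** Let $V$ be the span of the points that the replica visits. Let $\Pi$ be the orthogonal projection onto the span of the linear forms in $T$ that it reads. Set
$$
\mathcal L_t=\exp\Big(t\langle W,\Pi v^{\otimes k}\rangle-\tfrac12t^2\|\Pi v^{\otimes k}\|^2\Big).
$$
Orthonormalize the forms in the order in which they are read. If $T=W+tv^{\otimes k}$ with $t$ real, each new coordinate $\langle T,e\rangle$ is, given the past, Gaussian with mean $t\langle v^{\otimes k},e\rangle$ and variance one. So $\mathcal L_t$ is the likelihood ratio of the observations, given $\omega$ and $v$.

For complex $t$ and $p\ge2$, direct computation gives
$$
|\mathcal L_t|^p\le\mathcal L_{p\,{\rm Re}\,t}\,\exp\Big(\tbinom p2|t|^2\|\Pi v^{\otimes k}\|^2\Big),\qquad\mathbb E_0\mathcal L_{p\,{\rm Re}\,t}=1. \tag{13}
$$
It follows that $g(t)=\mathbb E_0[\langle\phi,v^{\otimes s}\rangle\mathcal L_t]$, first for real $t$ and then for all $t$ by analyticity.

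Let $\ell=\ln(1/y)$, take $\theta=1$ in case (i), and define
$$
m_0^2=y^\theta\ell^2,\qquad\mathcal G=\{\|P_Vv\|\le m_0\},
$$
where $P_V$ is the projection onto $V$. Split $g=g^{\rm typ}+g^{\rm rare}$ by inserting $1_{\mathcal G}$ and $1_{\mathcal G^c}$ in the last formula for $g$. Both parts are entire.

In case (ii), the tensors in the range of $\Pi$ have at most one factor in $V^\perp$. Hence
$$
\|\Pi v^{\otimes k}\|^2\le k\,m_0^{2k-2}\quad\text{on }\mathcal G. \tag{14}
$$

**Step 3: the rare part.** Without signal, $V$ is independent of $v$ and $\dim V\le Nm_0^2/\ell$. Concentration on the sphere gives
$$
\pi_0:=\mathbb P_0(\mathcal G^c)\le e^{-Nm_0^2/C}.
$$
Since $Nm_0^2\gg\Lambda$, we have $\ln(1/\pi_0)\gg\Lambda$.

In case (i), $\mathbb P_\lambda(\mathcal G^c)=\pi_0$. In case (ii), stop the replica just before it reads the gradient at the first point that violates $\mathcal G$. Given $v$ and $\omega$, the event $\mathcal G^c$ is determined by the stopped observations. By (13) and (14), their likelihood ratio has second moment at most $\exp(kSm_0^{2k-2})$. By (8) the exponent is $O(ny^\gamma\ell^{2k-2})=o(n)$. In both cases, therefore, $\mathbb P_\lambda(\mathcal G^c)\le(e^n\pi_0)^{1/2}$, and
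$$
|g^{\rm rare}(\sqrt S)|^2\le(e^n\pi_0)^{1/2}\,\mathbb E_\lambda\|\phi\|^2. \tag{15}
$$

On the circle $|t|^2=n$, Hölder's inequality and (13) with $p=4$ give $|g^{\rm rare}(t)|^2\le\pi_0^{1/2}e^{3n}\,\mathbb E_0\|\phi\|^2$. Cauchy's estimates yield
$$
\Big|\sum_{j\le n}g_j^{\rm rare}S^{j/2}\Big|^2\le(n+1)^2(S/n)^n\,\pi_0^{1/2}e^{3n}\,\mathbb E_0\|\phi\|^2. \tag{16}
$$
By (8), $(S/n)^n=e^{O(\Lambda)}$. So the prefactors in (15) and (16) are below $e^{-2\Lambda}$ for large $N$, even after multiplication by $R$.

**Step 4: the typical part.** Let $\gamma'=(1-\epsilon/4)\gamma$. We claim that
$$
|g^{\rm typ}(t)|^2\le e^n\,\mathbb E_0\|\phi\|^2\qquad\text{for }|t|^2=Sy^{-\gamma'}. \tag{17}
$$
In case (ii) this follows from Cauchy–Schwarz, (13) and (14), because $|t|^2m_0^{2k-2}=O(ny^{\gamma-\gamma'}\ell^{2k-2})=o(n)$.

In case (i), $\Pi$ does not depend on $W$. Average over $v$ before applying Cauchy–Schwarz. With an independent copy $v'$ of $v$ and its event $\mathcal G'$,
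$$
|g^{\rm typ}(t)|^2\le\mathbb E_0\|\phi\|^2\;\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}e^{|t|^2K}\big],\qquad K=\langle\Pi v^{\otimes k},\Pi v'^{\otimes k}\rangle .
$$
Let $m,m'$ be the overlaps of $v,v'$ with $x$, and let $w$ be the scalar product of their components orthogonal to $x$. Then
$$
K=\sum_{i\le d}\tbinom ki(mm')^{k-i}w^i .
$$
For $i\le2$ we have $|w|^i\le m_0^{i-2}(m_0^2+w^2)$. On $\mathcal G\cap\mathcal G'$ this gives
$$
|t|^2|K|\le2^k|t|^2m_0^{2k-d-2}(m_0^2+w^2)\le Cy^{\gamma-\gamma'}\ell^{2k}\,(Ny+Nw^2).
$$
The prefactor tends to zero, and $\mathbb Ee^{Nw^2/4}=O(1)$. This proves (17).

Cauchy's estimates and (12) now give
$$
\Big|\sum_{j>n}g_j^{\rm typ}S^{j/2}\Big|^2\le4e^ny^{\gamma'(n+1)}R\,\mathbb E_0\|F\|^2\le4e^{\,n-\epsilon\gamma\Lambda/2}\,\mathbb E_0\|F\|^2 .
$$
The last prefactor is smaller than any power of $1/N$.

Finally,
$$
\Delta(F)=\sum_{j=1}^ng_jS^{j/2}+\sum_{j>n}g_j^{\rm typ}S^{j/2}+g^{\rm rare}(\sqrt S)-\sum_{j\le n}g_j^{\rm rare}S^{j/2}.
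$$
Steps 1, 3 and 4 bound these four terms and give (4). ∎

## SM5: Moments of the weighted average

Let $U,U'$ be built from two orthonormal pairs $(x,z)$ and $(x',z')$. Let $Q$ be the $2\times2$ matrix of overlaps between the pairs, and put $\kappa=\max_{\|w\|=1}\langle U,w^{\otimes k}\rangle^2$.

**Lemma 2.** $|\langle U,U'\rangle|\le\kappa\|Q\|^k$.

*Proof.* In the basis $(x,z)$, the entries $U_{i_1\dots i_k}$ are non-negative. Let $w_1,w_2$ be the projections of $x,z$ onto the span of $x',z'$. By Fact B,
$$
|\langle U,U'\rangle|=\Big|\sum U_{i_1\dots i_k}\langle U',w_{i_1}\otimes\dots\otimes w_{i_k}\rangle\Big|\le\sqrt\kappa\,\big\langle U,(\|w_1\|x+\|w_2\|z)^{\otimes k}\big\rangle .
$$
The right side is at most $\kappa(\|w_1\|^2+\|w_2\|^2)^{k/2}=\kappa\|Q\|^k$. ∎

The same constant $\kappa$ governs the signal, and it cancels below. This is why the critical degree $n_*$ does not depend on $d$.

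Assume the hypotheses of Theorem 3. We treat two cases together: $b=0$ with $n$ even, and $b=k-2$ with $d=2$ and $n$ odd. We allow the signal strength to be any $S_1\in[(1-\eta)S,S]$, where $\eta=\eta(k,\epsilon)>0$ is small. Define
$$
B=\frac1R\sum_\alpha f(x_\alpha)\,x_\alpha^{\otimes b},\qquad\beta=\mathbb E_\lambda\langle B,v^{\otimes b}\rangle .
$$

**Lemma 3.** *We have $\beta>0$ and:*

1. ${\rm Var}_\lambda\langle B,v^{\otimes b}\rangle\le(e^{C\xi}-1+o(1))\,\beta^2$;
2. $\mathbb E_0\|B\|^2=o(y^{-b/2})\,\beta^2$;
3. *if $b=k-2$, then* $\mathbb E_\lambda\|B\|^2\le(Ce^{C\xi}+o(y^{-b/2}))\,\beta^2$.

*Proof.* By rotation invariance, fix $v$. Put $m=(m_1,m_2)=(\langle x,v\rangle,\langle z,v\rangle)$ and
$$
\tau=\sqrt{S_1}\langle U,v^{\otimes k}\rangle=\sqrt{S_1\tbinom kd}\;m_1^{k-d}m_2^d .
$$
By (6), $\beta=\mathbb E[\tau^nm_1^b]$. The choice of parities makes the integrand non-negative.

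**Expansion.** Let $\bar B$ be the mean of $B$ given $T$. Let primes refer to an independent pair, and write $r=n-i$. By (6),
$$
\mathbb E_\lambda\|\bar B\|^2=\sum_{i=0}^n\tbinom ni^2i!\;\mathbb E\big[(\tau\tau')^r\langle U,U'\rangle^i\langle x,x'\rangle^b\big]. \tag{18}
$$
The term $i=n$ equals $\mathbb E_0\|\bar B\|^2$. The variance of $\langle\bar B,v^{\otimes b}\rangle$ is the same sum over $i\ge1$, with $(m_1m_1')^b$ in place of $\langle x,x'\rangle^b$.

Separating the components along $v$,
$$
Q=mm'^{\sf T}+(I-mm^{\sf T})^{1/2}\,O\,(I-m'm'^{\sf T})^{1/2}.
$$
Here $O$ is distributed as a $2\times2$ corner of a Haar orthogonal matrix of size $N-1$, and is independent of $m,m'$. With $\varrho=\|m\|$ we get $\|Q\|\le Y:=\|O\|+\varrho\varrho'$.

By Lemma 2, the $i$-th term of either sum is at most
$$
t_i=\tbinom ni^2i!\,\kappa^i\,\mathbb E\big[|\tau\tau'|^r\,Y^{ki+b-b'}(\varrho\varrho')^{b'}\big],
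$$
where $b'=0$ for (18) and $b'=b$ for the variance. We split $t_i\le t_i^{(1)}+t_i^{(2)}$ using
$$
Y^p\le(1+\eta)^p\|O\|^p+(1+1/\eta)^p(\varrho\varrho')^p .
$$

**Moment estimates.** A Gaussian $(N-1)\times2$ matrix is the product of a uniform frame and an independent $2\times2$ matrix of mean $(1+o(1))\sqrt N\,I$. Jensen's inequality, applied to its first two rows, gives
$$
\mathbb E\|O\|^p\le(1+o(1))^pN^{-p/2}\,2^{p/2}\,\Gamma(2+p/2).
$$
With $\zeta=kn/(eN)$, Stirling's formula then gives, uniformly in $i$,
$$
\mathbb E\|O\|^{ki+b-b'}\le C(i+1)^C(1+o(1))^i\,(\zeta i/n)^{ki/2}\,N^{-(b-b')/2}. \tag{19}
$$

Next write $m=\varrho(\cos\vartheta,\sin\vartheta)$. The angle is uniform and independent of $\varrho$, and
$$
\mathbb E\varrho^p=\frac{\Gamma(1+p/2)\,\Gamma(N/2)}{\Gamma((N+p)/2)}.
$$
We have $|\tau|=\sqrt{\kappa S_1}\,\varrho^kA(\vartheta)$. The function $A\ge0$ has maximum one, attained at non-degenerate points with $\cos\vartheta\ne0$. By Laplace's method,
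$$
\mathbb EA^r\asymp\mathbb E\big[A^r|\cos\vartheta|^b\big]\asymp(r+1)^{-1/2}.
$$
Also $\Gamma(1+\frac{kr+b'}2)\asymp(r+1)^{(1+b')/2}(\frac{kr}{2e})^{kr/2}$. For $p\le p'=o(N)$, the ratio $\Gamma(\frac{N+p'}2)/\Gamma(\frac{N+p}2)$ is at most $((1+o(1))N/2)^{(p'-p)/2}$. These facts give
$$
\frac{\mathbb E|\tau|^r\varrho^{b'}}\beta\le C(1+o(1))^i\,(\kappa S_1\zeta^k)^{-i/2}\Big(\frac rn\Big)^{kr/2}\Big(\frac Nn\Big)^{(b-b')/2}, \tag{20}
$$
$$
\frac{\mathbb E|\tau|^r\varrho^{ki+b}}\beta\le C\sqrt{i+1}\,(\kappa S_1)^{-i/2},\qquad\beta^2\ge C^{-n}(ny^{k/2})^n\,y^b. \tag{21}
$$
In (21) we used $n+1\le(i+1)(r+1)$ and (8).

**Summation.** By (21) and $\binom ni\le n^i/i!$,
$$
t_i^{(2)}\le C\,\frac{(C\xi)^i}{i!}\,\beta^2. \tag{22}
$$
For $t_i^{(1)}$, combine (19) and the square of (20) with
$$
\tbinom ni\le(n/i)^i(n/r)^r,\qquad i!\le C(i+1)(i/e)^i .
$$
The powers of $\kappa$ cancel. The powers of $r/n$ combine to $(r/n)^{(k-2)r}\le1$. What remains is
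$$
\frac{t_i^{(1)}}{\beta^2}\le C(i+1)^C\left[\frac{(1+o(1))(1+\eta)^k\,n}{eS_1\zeta^{k/2}}\right]^i\Big(\frac in\Big)^{\frac{(k-2)i}2}\Big(\frac{\sqrt N}n\Big)^{b-b'}. \tag{23}
$$
By (8), $n/(eS\zeta^{k/2})=(n_*/n)^{(k-2)/2}$, which tends to $(1+\epsilon/2)^{-(k-2)/2}$. For small $\eta$, the bracket is therefore at most $1-\delta$ for a constant $\delta>0$. Note also that $(\sqrt N/n)^b\asymp(ny)^{-b/2}$.

We can now read off the three claims for $\bar B$.

* With $b'=b$, the sum of (23) over $i\ge1$ tends to zero by dominated convergence. The sum of (22) over $i\ge1$ is at most $(e^{C\xi}-1)\beta^2$. This gives claim 1.
* With $b'=0$ and $i=n$, (22) and (23) give claim 2, since $\xi=o(n)$.
* With $b'=0$ and $b=k-2$, the sum of (23) over all $i$ is $O((ny)^{-b/2})=o(y^{-b/2})$. With (22), this gives claim 3.

**Sampling error.** The difference $B-\bar B$ has mean zero given $T$, and $\mathbb E\|B-\bar B\|^2\le\mathbb Ef(x)^2/R$.

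The moment $\mathbb E_\lambda f(x)^2$ is given by (18) with $x'=x$ and $b=0$. In that case $\langle U,U'\rangle=\langle z,z'\rangle^d$. The moment $\mathbb E_0f(x)^2$ is the last term of the same sum.

Each term contains at most $2kn$ overlaps, and by (7) each overlap has $L^{2kn}$ norm at most $C\sqrt y$. Hölder's inequality and (8) give, under both laws,
$$
\mathbb Ef(x)^2\le C^n\sum_i(Sy^k)^{n-i}(ny^{d/2})^i\le C^n(ny^{d/2})^n .
$$
With (21),
$$
\frac{\mathbb Ef(x)^2}{R\,\beta^2}\le\frac{C^ny^{-b-(k-d)n/2}}R\le\exp\Big(-\big(\tfrac\epsilon2-o(1)\big)\tfrac{k-d}2\Lambda\Big)\to0 .
$$
So the three claims pass from $\bar B$ to $B$. ∎

## SM6: Detection and recovery (proof of Theorem 3)

For part (a), take $b=0$, $S_1=S$ and $F=B/\beta$. Then $\mathbb E_0F=0$ by (6), and claims 1 and 2 of Lemma 3 bound the two variances.

For part (b), we make the weights independent of the Hessians by a splitting that is used only in the proof. Let $W'$ be an independent copy of $W$, and set
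$$
T_1=\sqrt{1-\eta}\,T+\sqrt\eta\,W',\qquad T_2=\sqrt\eta\,T-\sqrt{1-\eta}\,W'.
$$
These tensors have independent standard noises $W_1,W_2$ and signal strengths $(1-\eta)S$ and $\eta S$. Build $B$ and $\beta$ from $T_1$, with $b=k-2$, and put
$$
\tilde F=\frac{T_2[B]}{\sqrt{\eta S}\,\beta}=\frac{\langle B,v^{\otimes b}\rangle}\beta\,vv^{\sf T}+\frac{W_2[B]}{\sqrt{\eta S}\,\beta}.
$$
Without signal, the first term on the right is absent.

Given $B$ and a unit vector $u$, the Gaussian variable $u^{\sf T}W_2[B]u$ has variance at most $\|B\|^2$. A $\frac14$-net of size $9^N$ therefore gives
$$
\mathbb E\|W_2[B]\|_{\rm op}^2\le CN\,\mathbb E\|B\|^2 .
$$
Here $\xi\to0$ and $y^{-b/2}=k\lambda^2=kS/N\to\infty$. Lemma 3 gives $N\,\mathbb E\|B\|^2=o(S\beta^2)$ under both laws, and ${\rm Var}_\lambda\langle B,v^{\otimes b}\rangle=o(\beta^2)$. Hence $\tilde F$ satisfies (5).

By Jensen's inequality, $F=\mathbb E_{W'}\tilde F$ also satisfies (5). To identify $F$, use $\mathbb E_{W'}H_j(\langle T_1,U\rangle)=(1-\eta)^{j/2}H_j(\langle T,U\rangle)$ and Gaussian integration by parts:
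$$
\mathbb E_{W'}\big[H_n(\langle T_1,U\rangle)\,T_2\big]=\sqrt\eta\,(1-\eta)^{n/2}\Big(H_n(\langle T,U\rangle)\,T-nH_{n-1}(\langle T,U\rangle)\,U\Big).
$$
So $F$ is a positive multiple of the matrix of Algorithm 1. Its leading eigenvector satisfies
$$
\langle\hat v,v\rangle^2\ge1-2\|F-vv^{\sf T}\|_{\rm op},
$$
and the right side tends to one in probability. ∎
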